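# Necessary and Sufficient Conditions for the Convergence of Kernel Q-learning with Continuous States and Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Carden (2014) showed that Q-learning with Nadaraya-Watson smoothing approximates the optimal Q-value function uniformly when the model is smooth and the observations have a smooth positive density. This paper proves the same conclusion, with the best possible error constant, when the optimal function is merely continuous and exploration is any adaptive rule that visits every open set infinitely often. For an $\epsilon$-greedy trajectory no coverage assumption is needed, and the conclusion holds on the set of limit points. Among monotone radial and product kernels, the algorithm has this property if and only if the kernel has compact support and satisfies a Dini-type condition. Thus the Epanechnikov kernel works, while the box and Gaussian kernels fail. For Lipschitz kernels in dimension $d$, the critical order of reward moments is $d+1$. Finally, a variant that combines bandwidths is shown to converge to the optimal function itself.

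## 1. Introduction

In a Markov Decision Process (MDP), a controller repeatedly chooses an action, collects a random reward, and moves to a random state. Its aim is to maximize expected discounted reward. When the model is unknown, Q-learning estimates the optimal value of each state-action pair from observed transitions. On finite spaces it converges with probability one whenever every pair is tried infinitely often (Watkins & Dayan, 1992). The visits may depend on the whole past and may be arbitrarily rare, and the rewards need only a finite variance (Tsitsiklis, 1994).

Guarantees on continuous spaces ask much more of the data. Carden (2014) combined Q-learning with Nadaraya-Watson regression and proved that a small bandwidth gives a uniformly small limiting error. He assumed a positive, twice differentiable sampling density, bounded rewards, a Lipschitz kernel, and smooth mean rewards and transitions.

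Other work also restricts the frequency of visits. Szepesvári and Smart (2004) and Kara, Saldi and Yüksel (2023) use an ergodic exploration process; the latter need only weakly continuous transitions. For Lipschitz models with finitely many actions, Shah and Xie (2018) obtain rates from a bound on the covering time, and Zhao and Lai (2023) obtain the optimal exponent from a minorization condition. Wang (2026a, 2026b) proves uniform convergence to the fixed point of a smoothed Bellman operator under uniform ergodicity. Haußmann, Çelikok and Kandemir (2026) allow adaptive data in fitted Q-iteration, with coverage supplied by a density floor. Optimistic methods such as that of Pazis and Parr (2013) instead prescribe the exploration, using a known Lipschitz constant.

The purpose of this paper is to determine when Carden's algorithm has the same freedom of exploration as finite Q-learning. We prove that it does for every continuous optimal Q-value function, provided the kernel meets an integral condition. We then show that this condition is necessary for the usual families of kernels, and that the remaining hypotheses are sharp.

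The main tool is a uniform strong law for kernel averages under an arbitrary adaptive design. Delattre and Gaïffas (2011) treat such designs at a fixed point. Linke et al. (2022) obtain uniform consistency for densely filling designs with different estimators. The uniform martingale laws of Rakhlin, Sridharan and Tewari (2015) normalize by the sample size $n$. Here the normalization is the local kernel weight, which may grow more slowly than any given function of $n$, so even a covering cost of $\log n$ is too large.

Section 2 describes the process and Section 3 the algorithms. Section 4 states the theorems, and Section 5 proves them. Section 6 examines the assumptions in examples, and Section 7 concludes.

## 2. Description of the Decision Process

The state space $S$ and action space $A$ are compact subsets of Euclidean spaces. Write $Z=S\times A\subset\mathbb R^d$, and fix a norm $\|\cdot\|$ on $\mathbb R^d$. A pair $z$ yields a reward $R(z)$ with bounded measurable mean, and a next state with law $P(z,\cdot)$. For a discount factor $\gamma\in(0,1)$, the optimal values satisfy
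$$Q^*(z)=E[R(z)]+\gamma\int V^*(u)P(z,du),\qquad V^*(u)=\sup_aQ^*(u,a).$$
Let $\omega(t)=\sup\{|Q^*(z)-Q^*(z')|:\|z-z'\|\le t\}$.

At step $n$ the learner uses $z_n=(s_n,a_n)$ and observes a reward $r_n$ and a next state $u_n$. We assume there is a filtration such that $z_n$ is $\mathcal F_{n-1}$-measurable, $(r_n,u_n)$ is $\mathcal F_n$-measurable, and the law of $(r_n,u_n)$ given $\mathcal F_{n-1}$ is that of the MDP at $z_n$. Any such scheme is an *exploration*. Single trajectories, restarts and simulators are all included.

Let $Z_\infty$ and $U_\infty$ be the sets of subsequential limits of $(z_n)$ and $(u_n)$, and put
$$G_t=\{z\in Z:\operatorname{dist}(z,Z_\infty)<t\}.$$

- A path is *dense* if $Z_\infty=Z$, that is, if every nonempty open subset of $Z$ is visited infinitely often.
- A path is *complete* if $U_\infty\times A\subset Z_\infty$. Dense paths are complete.
- An exploration is *$\epsilon$-greedy* if $s_{n+1}=u_n$ and the law of $a_n$, given the history up to $s_n$, dominates $\epsilon\nu$. Here $\epsilon>0$, and $\nu$ is a fixed probability measure with support $A$.

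The ideal targets and their noise are
$$y_n^*=r_n+\gamma V^*(u_n),\qquad \xi_n=y_n^*-Q^*(z_n).$$
The Bellman equation gives $E[\xi_n\mid\mathcal F_{n-1}]=0$.

## 3. Description of Algorithms

### 3.1 Kernels

For a kernel $K:\mathbb R^d\to[0,1]$, define
$$\Omega_\eta(t)=\sup\{K(v)-(1+\eta)K(v'):\|v-v'\|\le t\}.$$
We use two conditions.

**K1.** $K(0)>0$, and there is $L<\infty$ with $K(v)=0$ for $\|v\|>L$.

**K2.** For every $\eta\in(0,1]$, $\int_0^1\Omega_\eta(t)\,dt/t<\infty$.

Every Dini continuous kernel satisfies K2, and hence so does every Hölder or Lipschitz kernel. Conversely, K1 and K2 imply continuity, because $|K(v)-K(v')|\le\eta+\Omega_\eta(\|v-v'\|)$ and $\Omega_\eta(0+)=0$.

A *profile kernel* is a radial kernel $g(\|v\|)$ or a product kernel $\prod_i g(|v_i|)$, where $g:[0,\infty)\to[0,1]$ is nonincreasing and $g(0+)=g(0)=1$.

### 3.2 The Algorithm

The following is Carden's algorithm, unchanged. Fix a bandwidth $h>0$, and write $K_h(v)=K(v/h)$ and $W_n(z)=\sum_{j\le n}K_h(z-z_j)$. Starting from $\widehat Q_0=0$, set
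$$y_n=r_n+\gamma\sup_a\widehat Q_{n-1}(u_n,a),\qquad \widehat Q_n(z)=\frac{\sum_{j\le n}K_h(z-z_j)y_j}{W_n(z)},\tag{1}$$
with $\widehat Q_n(z)=0$ when $W_n(z)=0$.

### 3.3 A Variant Without a Fixed Bandwidth

Suppose $|r_n|\le C_0$ for a known $C_0$, and put $V=C_0/(1-\gamma)$. Fix $\delta\in(0,1)$ and an integer $B\ge0$.

For $k\ge1$ let $h_k=2^{-k}$. Choose finite Borel partitions of $S$ and $A$ whose $J_k=O(2^{kd})$ product cells have diameter at most $h_k$. The *level $k$ window* of $z$ is the set of points within distance $h_k$ of its cell. Define
$$b_k(N)=V\sqrt{2\log(8J_kk^2N^2/\delta)/N},\qquad b_k(0)=\infty.$$
This is decreasing in $N$. Start from $\widetilde Q_0=0$, and at step $n$ do the following.

1. Compute and store $y_j=r_j+\gamma\max_a\widetilde Q_{n-1}(u_j,a)$ for $j=n$ and for the $B$ earlier indices computed least recently (all of them, if there are fewer than $B$).
2. To evaluate $\widetilde Q_n(z)$, let $N_k$ be the number of observations in the level $k$ window of $z$, and let $m_k$ be the mean of their stored targets. Start with $q=0$. For $k=1,\dots,n$, skipping empty windows, move $q$ to the nearest point of
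$$[m_k-2b_k(N_k),\;m_k+2b_k(N_k)].$$
3. Move $q$ to the nearest point of $[-V,V]$, and return it.

The comparison of intervals across scales follows Lepski (1990) and Goldenshluger and Nemirovski (1997). Successive projection is used here because it does not amplify errors in the targets. For $B>0$, step 1 is a form of experience replay (Lin, 1992).

## 4. Statement of Theorems

Consider the following assumptions.

**A1.** $Q^*$ is continuous.

**A2.** One of the following holds:

- (a) $\sup_zE[e^{c|R(z)|}]<\infty$ for some $c>0$;
- (b) $K$ is Hölder of order $\alpha\in(0,1]$, and $\sup_zE|R(z)|^p<\infty$ for some $p>1+d/\alpha$.

**Theorem 1.** *Let K1, K2, A1 and A2 hold, and let $h>0$. There is $t>0$ such that, for every exploration, almost surely on the event that the path is complete,*
$$\limsup_{n\to\infty}\,\sup_{z\in G_t}|\widehat Q_n(z)-Q^*(z)|\le\frac{\omega(Lh)}{1-\gamma}.\tag{2}$$
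*On dense paths the supremum is over all of $Z$. Under $\epsilon$-greedy exploration the path is complete with probability one.*

Taking $h=1,\frac12,\frac13,\dots$ recovers Carden's Theorem 1. His model assumptions imply A1 and A2(a), and the proof of his Lemma 2 uses both $K(0)>0$ and the density of the path. (We read his sampling assumption as including the latter, which a marginal density alone would not guarantee.)

Call $K$ *universal* if, for every MDP with bounded rewards and continuous $Q^*$ and every $\varepsilon>0$, there is $h>0$ such that every dense exploration gives $\limsup_n\|\widehat Q_n-Q^*\|_\infty\le\varepsilon$ almost surely.

**Theorem 2.** *A profile kernel is universal if and only if $g$ has bounded support and, for every $\eta\in(0,1]$,*
$$\int_0^1\Gamma_\eta(t)\frac{dt}{t}<\infty,\qquad\text{where }\ \Gamma_\eta(t)=\sup_{\rho\ge0}\,[g(\rho)-(1+\eta)g(\rho+t)].\tag{3}$$
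*If either condition fails, there are a constant $c>0$ and a one-state MDP, with bounded rewards and linear $Q^*$, such that for every $h>0$ some dense exploration gives $\limsup_n\|\widehat Q_n-Q^*\|_\infty\ge c$ almost surely.*

The other ingredients of Theorem 1 are sharp as well.

**Theorem 3.**

*a) (The constant.) Let $K$ be a radial profile kernel satisfying K1 and K2, with $L$ minimal and $Lh\le1$. There is an MDP with $\omega(Lh)=Lh$ in which dense explorations bring the left side of (2) arbitrarily close to the right side.*

*b) (Continuity.) Under K1 and K2, if $\inf_h\limsup_n\|\widehat Q_n-Q^*\|_\infty=0$ on some dense path, then A1 holds.*

*c) (The set.) Fix any exploration rule and any estimator. Consider the MDPs with bounded rewards, continuous mean rewards and weakly continuous transitions. If $\Pr(z_0\notin Z_\infty)>0$ in one of them, then in some such MDP the error at $z_0$ has upper limit at least $1/4$ with positive probability.*

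*d) (Moments.) For each $\alpha\in(0,1]$ there is an $\alpha$-Hölder kernel satisfying K1 with the following property. For $1\le p<1+d/\alpha$ there is an MDP with $Q^*=0$ and $\sup_zE|R(z)|^p<\infty$ in which, for each $h\le1/4$, some dense exploration gives $\limsup_n\|\widehat Q_n\|_\infty=\infty$ almost surely. The Epanechnikov kernel $(1-|v|_2^2)_+$ has the same property for $1\le p<(d+1)/2$.*

The variant of Section 3.3 removes the residual error in (2). Let $N_n(t)=\min_{z\in Z}\#\{j\le n:\|z_j-z\|\le t\}$. Put $\mathcal E_0=2V$ and
$$\mathcal E_n=\min\Big\{2V,\ \min_{1\le k\le n}\big[\omega(2h_k)+4b_k(N_n(h_k))\big]\Big\}.$$

**Theorem 4.** *Let A1 hold and $|r_n|\le C_0$. For every exploration:*

*a) Almost surely on the event that the path is complete, $\sup_{Z_\infty}|\widetilde Q_n-Q^*|\to0$.*

*b) Let $B\ge1$ and $\theta=B/(B+1)$. With probability at least $1-\delta$, for all $n$,*
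$$\|\widetilde Q_n-Q^*\|_\infty\le\sum_{i\ge0}\gamma^i\mathcal E_{n_i},\qquad n_0=n,\quad n_{i+1}=\lfloor\theta n_i\rfloor.$$

*c) On the event in b), suppose that $Q^*$ is Hölder of order $\beta\in(0,1]$, that $B\ge\gamma/(1-\gamma)$, and that $N_n(t)\ge cnt^d-C\log(n+1)$ for some $c,C>0$, all $n$ and all $t\le1$. Then the error is $O\big((\log n/n)^{\beta/(2\beta+d)}\big)$.*

The rate in c) is the optimal uniform rate for Hölder regression (Stone, 1982). For $\beta=1$ its exponent is that of Zhao and Lai (2023). The algorithm is given neither $\beta$ nor any information about the exploration.

## 5. Lemmas and Proofs of Theorems

The proof of Theorem 1 has four steps.

1. Slice the kernel into layers of height $2^{-i}$, and discretize each layer at its own resolution. The resulting error is small relative to the kernel itself.
2. Bound the noise in each layer by a small multiple of its weight, plus a cost that does not depend on time.
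3. Use K2 to sum these costs over the layers.
4. Compare the targets with the ideal targets, and contract.

Subtracting a multiple of the weight in step 2 is related to the offset method of Rakhlin and Sridharan (2014). Step 4 follows the classical treatment of averaging approximations (Gordon, 1995; Tsitsiklis & Van Roy, 1996).

We use Ville's inequality: a nonnegative supermartingale started at $1$ reaches $x$ with probability at most $1/x$. The letter $C$ denotes constants that may change from line to line.

### 5.1 Construction of the Layered Kernel

For $i\ge1$ let $\phi_i(x)=\min\{2^{-i},(x-2^{-i})_+\}$. This is the length of $[0,x]\cap[2^{-i},2^{1-i}]$, so $\sum_i\phi_i(x)=x$ on $[0,1]$.

Assume K1 and K2, and fix $\eta\in(0,1/24]$. Let $l_i$ be the least integer $l\ge0$ with $\Omega_\eta(2^{-l})\le\eta2^{-i}$. Choose a deterministic set $Z_i\subset Z$ with $|Z_i|\le C2^{dl_i}$, and a map $\pi_i:Z\to Z_i$ with $\|\pi_iz-z\|\le h2^{-l_i}$. Define
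$$\overline K(z,z')=\sum_{i\ge1}\phi_i\big(K_h(\pi_iz-z')\big).$$
This kernel is used only in the proof.

### 5.2 Lemmas

The first lemma shows that the layered kernel is accurate and has finite total entropy.

**Lemma 1.** *For all $z,z'\in Z$,*
$$|\overline K(z,z')-K_h(z-z')|\le12\eta K_h(z-z').$$
*Moreover, $\sum_i2^{-i}\log|Z_i|<\infty$. If $K$ is $\alpha$-Hölder, then $|Z_i|\le C2^{id/\alpha}$.*

*Proof.* Put $x=K_h(z-z')$ and $x'=K_h(\pi_iz-z')$. By the choice of $l_i$,
$$|x-x'|\le\eta\min(x,x')+\eta2^{-i}.$$
If $\phi_i(x)\ne\phi_i(x')$, then $\min(x,x')<2^{1-i}$ and $\max(x,x')>2^{-i}$. In that case $|x-x'|\le3\eta2^{-i}$, and therefore $x\ge2^{-i-1}$. Each $\phi_i$ is $1$-Lipschitz, so the total error is at most
$$\sum_{i:\,2^{-i}\le2x}3\eta2^{-i}\le12\eta x.$$

Since $\Omega_\eta$ is nondecreasing, $l_i$ counts the $l\ge0$ with $\Omega_\eta(2^{-l})>\eta2^{-i}$. Exchanging sums and using K2,
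$$\sum_i2^{-i}l_i\le\frac2\eta\sum_{l\ge0}\Omega_\eta(2^{-l})<\infty.$$
In the Hölder case $\Omega_\eta(t)\le Ct^\alpha$, so $2^{l_i}\le C2^{i/\alpha}$. □

The next lemma controls one weighted sum at all times.

**Lemma 2.** *Let $(\zeta_j)$ be adapted, with $E[\zeta_j\mid\mathcal F_{j-1}]\le-\varepsilon<0$. Let $w_j\in[0,1]$ be $\mathcal F_{j-1}$-measurable, and put $Y=\sup_{n\ge0}\sum_{j\le n}w_j\zeta_j$.*

*a) If $E[e^{c|\zeta_j|}\mid\mathcal F_{j-1}]\le C$ for some $c>0$, then $\Pr(Y>x)\le e^{-\lambda x}$ for some $\lambda>0$.*

*b) If $E[|\zeta_j|^p\mid\mathcal F_{j-1}]\le C$ with $p\ge2$, and $0<q<p-1$, then $\Pr(Y>x)\le C'x^{-q}$ for $x\ge1$.*

*The constants $\lambda$ and $C'$ do not depend on the weights.*

*Proof.* a) The inequality $e^y\le1+y+y^2e^{|y|}/2$ gives $E[e^{\lambda\zeta_j}\mid\mathcal F_{j-1}]\le1$ for a sufficiently small $\lambda>0$. By Jensen's inequality the same holds for $w_j\zeta_j$. Apply Ville's inequality.

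b) We may assume $\varepsilon\le1$. Put $\zeta_j'=\zeta_j+\varepsilon$ and $w_{1:n}=\sum_{j\le n}w_j$. If $Y>x$, then some $n$ has $\sum_{j\le n}w_j\zeta_j'>x+\varepsilon w_{1:n}$. For the least $T\in\{x,2x,4x,\dots\}$ with $w_{1:n}\le T$, this sum exceeds $\varepsilon T/2$.

Now fix $T$ in that set. Let $w_j'=w_j1\{w_{1:j}\le T\}$ and $b=T^{(1+q)/p}$. Since $\sum_jw_j'\le T$, Markov's inequality gives
$$\Pr(\exists j:\ w_j'\zeta_j'>b)\le CTb^{-p}=CT^{-q}.$$
The variables $X_j=\min(w_j'\zeta_j',b)$ have nonpositive conditional means. Their conditional second moments $v_j$ satisfy $\sum_jv_j\le CT$. As $e^y\le1+y+y^2$ for $y\le1$, the process $\exp\sum_{j\le n}(X_j/b-v_j/b^2)$ is a supermartingale. Hence
$$\Pr\Big(\exists n:\sum_{j\le n}X_j>\frac{\varepsilon T}2\Big)\le\exp\Big(-\frac{\varepsilon T}{2b}+\frac{CT}{b^2}\Big).$$
Both $b$ and $T/b$ are positive powers of $T$, so this is $O(T^{-q})$. Sum over $T$. □

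We can now prove the uniform strong law. Write $M_n(z)=\sum_{j\le n}K_h(z-z_j)\xi_j$.

**Lemma 3.** *Under the assumptions of Theorem 1, with probability one, for every $\varepsilon>0$,*
$$\sup_n\,\sup_{z\in Z}\big(|M_n(z)|-\varepsilon W_n(z)\big)<\infty.$$

*Proof.* It suffices to treat each rational $\varepsilon$. Choose $\eta\le1/24$ so small that $24\eta E[|\xi_j|\mid\mathcal F_{j-1}]\le\varepsilon/4$ for all $j$. Set
$$\zeta_j^\pm=\pm\xi_j+24\eta|\xi_j|-\varepsilon/2.$$
These variables have conditional mean at most $-\varepsilon/4$. They inherit the moment bound in A2, since $|\xi_j|\le|r_j|+2\|Q^*\|_\infty$. Define
$$Y_i=\max_{\pm}\ \max_{z\in Z_i}\ \sup_{n\ge0}\sum_{j\le n}2^i\phi_i\big(K_h(z-z_j)\big)\zeta_j^\pm.$$
The weights are predictable and lie in $[0,1]$, so each $Y_i$ is almost surely finite by Lemma 2.

Under A2(a), put $x_i=(\log|Z_i|+i)/\lambda$. Under A2(b), choose $q\in(d/\alpha,p-1)$ and $\kappa\in(d/(\alpha q),1)$, and put $x_i=2^{\kappa i}$. In both cases, Lemmas 1 and 2 and a union bound give
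$$\sum_i\Pr(Y_i>x_i)<\infty,\qquad\sum_i2^{-i}x_i<\infty.$$
By the Borel-Cantelli lemma, $D=\sum_i2^{-i}Y_i$ is almost surely finite.

For any $z$, write $K_j=K_h(z-z_j)$ and $\overline K_j=\overline K(z,z_j)$. Lemma 1 gives $K_j/2\le\overline K_j\le2K_j$ and $|K_j-\overline K_j|\le24\eta\overline K_j$. Therefore
$$\pm M_n(z)\le\sum_{j\le n}\overline K_j\big(\pm\xi_j+24\eta|\xi_j|\big)=\sum_{j\le n}\overline K_j\zeta_j^\pm+\frac\varepsilon2\sum_{j\le n}\overline K_j\le D+\varepsilon W_n(z).\qquad\square$$

The last lemma contains all that is needed about exploration.

**Lemma 4.** *Let $t>0$.*

*a) On every path, $\inf_{z\in G_t}\#\{j\le n:\|z_j-z\|\le2t\}\to\infty$.*

*b) On a complete path, $\{u_j\}\times A\subset G_t$ for all large $j$.*

*c) An $\epsilon$-greedy path is almost surely complete.*

*Proof.* a) Cover the compact set $Z_\infty$ by finitely many open balls of radius $t/2$ centered in $Z_\infty$. Each is visited infinitely often. For every $z\in G_t$, one of them lies entirely within distance $2t$ of $z$.

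b) By compactness, $\operatorname{dist}(u_j,U_\infty)\to0$.

c) Take nonempty sets $O$ and $O'$ from countable bases of $S$ and $A$. Given the history up to $s_n$, the event $z_n\in O\times O'$ has probability at least $\epsilon\nu(O')1\{s_n\in O\}$. If $O$ meets $U_\infty$, these probabilities have infinite sum. Lévy's conditional Borel-Cantelli lemma shows that, outside a null set, $O\times O'$ is then visited infinitely often. □

### 5.3 Proof of Theorem 1

*Proof.* Choose $t$ with $K_h(v)\ge K(0)/2$ for $\|v\|\le2t$. Fix a complete path on which Lemma 3 holds. By Lemma 4a, $\inf_{G_t}W_n\to\infty$, and so $\sup_{G_t}|M_n|/W_n\to0$.

With $w_{n,j}(z)=K_h(z-z_j)/W_n(z)$, equation (1) gives
$$\widehat Q_n(z)-Q^*(z)=\sum_{j\le n}w_{n,j}(z)\big(Q^*(z_j)-Q^*(z)\big)+\frac{M_n(z)}{W_n(z)}+\sum_{j\le n}w_{n,j}(z)(y_j-y_j^*).\tag{4}$$
The first sum is at most $\omega(Lh)$ in absolute value.

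Let $\Delta_n=\sup_{G_t}|\widehat Q_n-Q^*|$, which is finite for each $n$. By Lemma 4b, if $T$ is large then $|y_j-y_j^*|\le\gamma\Delta_{j-1}$ for all $j>T$. The first $T$ weights tend to zero uniformly on $G_t$. Thus, for each large fixed $T$,
$$\Delta_n\le\omega(Lh)+o(1)+\gamma\max_{T\le m<n}\Delta_m.\tag{5}$$
Take $n_0>T$ beyond which the $o(1)$ term is at most $1$. By induction, every $\Delta_n$ is at most the larger of $\max_{m\le n_0}\Delta_m$ and $(\omega(Lh)+1)/(1-\gamma)$. Hence $\Delta=\limsup_n\Delta_n$ is finite.

Letting $n\to\infty$ and then $T\to\infty$ in (5) gives $\Delta\le\omega(Lh)+\gamma\Delta$, which is (2). The last assertion is Lemma 4c. □

### 5.4 Proof of Theorem 2

The necessity of (3) adapts the bisection argument for threshold functions (Littlestone, 1988; Rakhlin et al., 2015).

*Proof.* **Sufficiency.** Bounded support gives K1. For a radial kernel $\Omega_\eta\le\Gamma_\eta$, which gives K2. For a product kernel, multiply the inequalities
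$$g(|v_i|)\le(1+\eta)g(|v_i'|)+\Gamma_\eta(|v_i-v_i'|)$$
to obtain $K(v)\le(1+\eta)^dK(v')+3^d\Gamma_\eta(|v-v'|_\infty)$. Since $\eta$ is arbitrary and all norms are equivalent, K2 holds again. Apply Theorem 1.

**The counterexample MDP.** Take one state. Identify the actions $a\in[0,1]$ with a segment of a coordinate axis, scaled so that the kernel weight between $a$ and $a'$ is $g(|a-a'|/h)$. Let the reward be $-a$ plus an independent fair sign. Then $V^*=0$, $Q^*(a)=-a$, and the $\xi_n$ are the signs. All targets are bounded by $2/(1-\gamma)$.

Write $L=\sup\{\rho:g(\rho)>0\}$ and $\Delta=\limsup_n\|\widehat Q_n-Q^*\|_\infty$.

**Wide kernels.** Let $b\in(0,1]$ with $b<Lh$. The *$b$-exploration* plays the terms of a dense sequence at the times $1,4,9,\dots$, and plays $b$ otherwise. Since $g(b/h)>0$, both $\widehat Q_n(0)$ and $\widehat Q_n(b)$ differ by $o(1)$ from the mean of the targets observed at $b$. Hence
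$$\Delta\ge b/2.\tag{6}$$
If $L=\infty$, the choice $b=1$ finishes the proof.

Suppose then that $L<\infty$ and that (3) fails for some $\eta$. Put $\sigma=\eta/(2+\eta)\le1/3$. If $Lh>\sigma/2$, then (6) with $b=\sigma/2$ gives $\Delta\ge\sigma/4$. It remains to treat $Lh\le\sigma/2$.

**Narrow kernels.** Choose $\rho_0>0$ with $(1+\eta)g(2\rho_0)\ge1$, and let $t_i=\rho_03^{-i}$ for $i\ge1$. The function $\Gamma_\eta$ is bounded and nondecreasing, so every $\Gamma_\eta(t_i)$ is positive and $\sum_i\Gamma_\eta(t_i)=\infty$. Choose $\rho_i$ with
$$g(\rho_i)-(1+\eta)g(\rho_i+t_i)\ge\Gamma_\eta(t_i)/2.$$
Positivity of the left side forces $\rho_0\le\rho_i\le L$. Also $H_i=\sum_{l=1}^ig(\rho_l)\to\infty$.

Start with $c_1=1/2$. At the $i$th *search step*, play $c_i+h\rho_i$, read the sign $\chi_i$ from the reward, and set
$$c_{i+1}=c_i+2ht_i\chi_i.$$
These actions lie in $[\frac12-Lh,\frac12+2Lh]\subset[0,1]$. To make the path dense, play the $m$th term of a dense sequence just after the first search step with $H_i\ge m^2$. The schedule is deterministic, so the $\chi_i$ are independent fair signs.

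Let $c_\infty=\lim_ic_i$. Since $\sum_{l>i}2t_l=t_i$,
$$t_i\le\chi_i(c_\infty-c_i)/h\le3t_i\le\rho_i.$$
Consequently, the weight at $c_\infty$ of the $i$th search step is

- at least $g(\rho_i)$ if $\chi_i=1$;
- at most $g(\rho_i+t_i)\le g(\rho_i)/(1+\eta)$ if $\chi_i=-1$.

Because $\sum_ig(\rho_i)^2/H_i^2<\infty$, Kolmogorov's strong law gives $\sum_{l=1}^ig(\rho_l)\chi_l=o(H_i)$ almost surely. Let $W^+$ and $W^-$ be the total weights at $c_\infty$ of the observations with positive and negative sign. At any time when exactly $i$ search steps have been made,
$$W^+\ge\big(\tfrac12+o(1)\big)H_i,\qquad W^-\le\big(\tfrac12+o(1)\big)\frac{H_i}{1+\eta}+\sqrt{H_i}.$$
Thus $W_n(c_\infty)\to\infty$, and
$$\liminf_n\frac{M_n(c_\infty)}{W_n(c_\infty)}=\liminf_n\frac{W^+-W^-}{W^++W^-}\ge\sigma.$$
Evaluating (4) at $c_\infty$ gives $\Delta\ge\sigma-Lh-\gamma\Delta$. Hence $\Delta\ge\sigma/4$ in this case too. □

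### 5.5 Proof of Theorem 3

*Proof.* a) Use the MDP and the $b$-exploration of Section 5.4, and fix $b'\in(0,b)$. If $a\ge b'+Lh$, every observation with positive weight at $a$ has $a_j\ge b'$. If $0\le a\le b'+Lh$, then
$$|a-b|\le\max\{b,\,Lh-(b-b')\}<Lh,$$
so the observations at $b$ dominate, uniformly in $a$. Hence $\sum_jw_{n,j}(a)a_j\ge b'-o(1)$ uniformly on $[0,1]$.

By Lemmas 3 and 4a, the finite number $v=\limsup_n\sup_a\widehat Q_n(a)$ satisfies $v\le-b'+\gamma v$. The limiting error at $a=0$ is therefore at least $b'/(1-\gamma)$. Take $b'$ and $b$ close to $Lh$.

b) The kernel is continuous, and $W_n>0$ on $Z$ for large $n$. So $\widehat Q_n$ is eventually continuous, and $Q^*$ is a uniform limit of continuous functions.

c) There are an open ball $O$ about $z_0$ and an integer $N$ such that, with some probability $p_0>0$, $O$ is visited at most $N$ times. Take a continuous $\psi:Z\to[0,\frac12]$ that vanishes outside $O$ and has $\psi(z_0)=\frac12$.

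Form a second MDP by adding $1$ to the reward at $z$ with probability $\psi(z)$, independently. This raises $Q^*(z_0)$ by at least $\frac12$. Couple the two runs so that they agree until the first bonus. With probability at least $2^{-N}p_0$ no bonus ever occurs, and the estimates agree forever. On that event their error has upper limit at least $\frac14$ in one of the two MDPs.

d) Take one state and $A=[0,1]^d$. Suppose that, for some $\kappa>p-1$ and arbitrarily small $w>0$, there are $N\ge w^{-\kappa}$ pairs of actions $(x_i,x_i')$ with
$$K_h(x_i-x_j')=w\,1\{i=j\}.\tag{7}$$
Choose $\tau\in(p,1+\kappa)$. Let the rewards be independent and symmetric, with $\Pr(|r|>x)=x^{-\tau}$ for $x\ge1$. Then $Q^*=0$ and $E|r|^p<\infty$.

Explore in stages. If $n_0$ observations precede stage $l$, choose a family as in (7), play each $x_i'$ exactly $\lfloor1/w\rfloor$ times, and finish with the $l$th term of a dense sequence. Before that last play, $W_n(x_i)\le n_0+1$, and the expected number of rewards in the stage with $w|r_n|>l(n_0+1)$ is
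$$N\lfloor1/w\rfloor\Big(\frac{w}{l(n_0+1)}\Big)^\tau.$$
This tends to infinity as $w\to0$. By independence, we can choose $w$ so that such a reward occurs with probability at least $1-2^{-l}$. Almost surely, one then occurs in every sufficiently late stage.

At such a step, with action $x_i'$, equation (1) gives
$$\widehat Q_n(x_i)=\Big(1-\frac w{W_n(x_i)}\Big)\widehat Q_{n-1}(x_i)+\frac w{W_n(x_i)}y_n.$$
Hence $l<w|r_n|/W_n(x_i)\le\|\widehat Q_n\|_\infty+\|\widehat Q_{n-1}\|_\infty$, and the estimates are unbounded.

It remains to construct (7). For $m\ge3$ let $\delta_m=2^{-m^2}$ and $v_m=(2+2^{-m},0,\dots,0)$. Put
$$K(v)=\Big[(1-|v|_\infty)_++\sum_{m\ge3}(\delta_m-|v-v_m|_\infty)_+\Big]^\alpha.$$
The summands have disjoint supports, so the bracket is Lipschitz and $K$ is $\alpha$-Hölder. The cube $|v-v_m|_\infty\le2^{-m-2}$ meets only the support of the $m$th summand. Let the $x_i'$ form the grid of mesh $h\delta_m$ in $[0,h2^{-m-2}]^d$, and let $x_i=x_i'+hv_m$. Then (7) holds with $w=\delta_m^\alpha$ and $N=w^{-d/\alpha+o(1)}$. Any $\kappa<d/\alpha$ is therefore allowed.

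For the Epanechnikov kernel, take $N\ge c\,t^{-(d-1)/2}$ Euclidean unit vectors $e_i$ at mutual distance at least $\sqrt t$, where $t$ is small. With $o$ the center of the cube, let $x_i=o+h(2-t)e_i$ and $x_i'=o+he_i$. Then
$$|x_i-x_j'|_2^2/h^2=(1-t)^2+(2-t)|e_i-e_j|_2^2,$$
which is at least $1$ for $i\ne j$. So (7) holds with $w=t(2-t)$, and any $\kappa<(d-1)/2$ is allowed. □

### 5.6 Proof of Theorem 4

*Proof.* All stored and ideal targets lie in $[-V,V]$. Fix a level $k$ window and an integer $N\ge1$. By Hoeffding's lemma,
$$\exp\sum_{j\le n}1\{z_j\in\text{window}\}\big(\lambda\xi_j-\lambda^2V^2/2\big)$$
is a supermartingale. Take $\lambda=\pm b_k(N)/V^2$ in Ville's inequality. The probability that the window ever holds exactly $N$ observations, with mean noise exceeding $b_k(N)$ in absolute value, is at most $\delta/(4J_kk^2N^2)$.

These bounds sum to less than $\delta$. By the Borel-Cantelli lemma, there is an almost surely finite $k_*$ such that no such event occurs at any level $k\ge k_*$. We can take $k_*=1$ with probability at least $1-\delta$.

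Suppose that at step $n$ the stored targets satisfy $|y_j-y_j^*|\le\tau$ for all $j>J$. We claim that if $k_*\le k\le n$ and $\log k\ge J^2$, then for every $z$,
$$|\widetilde Q_n(z)-Q^*(z)|\le\omega(2h_k)+\tau+4b_k(N_k).\tag{8}$$
We may assume $N_k\ge1$. At any nonempty level $l\ge k$, the first $J$ targets contribute an error of at most $2VJ/N_l\le b_l(N_l)$. Hence
$$|m_l-Q^*(z)|\le\omega(2h_k)+\tau+2b_l(N_l).$$
Let $I$ be the closed interval about $Q^*(z)$ whose radius is the right side of (8). The level $k$ interval is contained in $I$. Every later interval, including $[-V,V]$, meets $I$. Projecting a point of $I$ onto an interval that meets $I$ leaves it in $I$. This proves (8).

a) On a complete path, put
$$e=\lim_{t\downarrow0}\,\limsup_n\,\sup_{G_t}|\widetilde Q_n-Q^*|\le2V.$$
Given $\varepsilon>0$, choose $t$ and $J$ such that the error on $G_t$ is at most $e+\varepsilon$ at all times $n\ge J$, and $\{u_j\}\times A\subset G_t$ for $j>J$. Then (8) applies with $\tau=\gamma(e+\varepsilon)$ for every sufficiently large $k$.

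By Lemma 4a, $N_k\to\infty$ uniformly on $G_{h_k/2}$ as $n\to\infty$. Therefore $e\le\omega(2h_k)+\gamma(e+\varepsilon)$. Letting $k\to\infty$ and $\varepsilon\to0$ gives $e=0$.

b) A target computed at step $m$ is computed again within $\lceil m/B\rceil$ steps. So every target in use at step $n$ was computed at a step later than $\theta n$. Write $\Delta_n=\|\widetilde Q_n-Q^*\|_\infty\le2V$. When $k_*=1$, (8) with $J=0$ gives
$$\Delta_n\le\mathcal E_n+\gamma\max_{\lfloor\theta n\rfloor\le m<n}\Delta_m.$$
Since $\mathcal E_n$ is nonincreasing, $\Delta_n^*=\sup_{m\ge n}\Delta_m$ satisfies $\Delta_n^*\le\mathcal E_n+\gamma\Delta^*_{\lfloor\theta n\rfloor}$. Iterating proves b).

c) Put $\mu=\beta/(2\beta+d)<1/2$. For large $m$, choose $h_k$ within a factor of two of $(\log m/m)^{1/(2\beta+d)}$. This shows that
$$\mathcal E_m\le C\Big(\frac{\log(n+2)}{m+1}\Big)^\mu\qquad(0\le m\le n).$$
From $\lfloor\theta m\rfloor+B\ge\theta(m+B)$ we obtain $n_i+1\ge\theta^in/B$. Finally $\theta\ge\gamma$, so $\gamma\theta^{-\mu}\le\sqrt\gamma<1$. The series in b) is therefore $O((\log n/n)^\mu)$. □

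## 6. Examination of Assumptions

The Epanechnikov, triangular and biweight kernels are universal, in both radial and product form. A jump in $g$ keeps $\Gamma_\eta$ bounded away from zero for small $\eta$, so the box and truncated Gaussian kernels are not universal. The Gaussian kernel fails because its support is unbounded.

Continuity and compact support together are not enough. For $\kappa>0$, consider
$$g(\rho)=(1-\log(1-\rho))^{-\kappa}\quad(\rho<1),\qquad g(\rho)=0\quad(\rho\ge1).$$
The function $f(t)=g(1-t)$ is concave near zero and Lipschitz away from zero, so $f(t)\le\Gamma_\eta(t)\le f(t)+Ct$. This kernel is universal exactly when $\kappa>1$.

Theorem 3d marks a difference from finite Q-learning. Rewards of finite variance can make the estimates unbounded for some Lipschitz kernel when $d\ge2$, and for the radial Epanechnikov kernel when $d\ge4$.

Carden notes that the Mountain Car problem violates his assumptions through inaccessible states and discontinuous rewards. Theorem 1 removes the first obstacle for $\epsilon$-greedy trajectories, without requiring the accessible set to be known. By Theorem 3b, the second cannot be removed for this algorithm in the uniform norm when it makes $Q^*$ discontinuous.

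## 7. Conclusion

With a compactly supported kernel satisfying K2, Carden's algorithm needs no density, mixing or visit rate. Continuity of $Q^*$ replaces all smoothness of the model. For profile kernels the kernel conditions are also necessary, and successive projection across bandwidths removes the remaining bias.

Three questions remain open. Theorem 2 does not characterize kernels without a monotone profile. The boundary moment $p=1+d/\alpha$ is undecided. Finally, we have not optimized the computational cost of the variant in Section 3.3, or the dependence of its error on $1-\gamma$.
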